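# Light touch and computability: A sharp threshold for regulating multi-product markets on linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing firms that repeatedly play a generalized Nash game can destabilize the linear network they try to influence. Fabiani and Simonetto proposed to scale their actions by a gain $\omega\le1$, kept as close to one as convergence permits. We determine how well any algorithm can choose this gain.

Fix a stable network and the firms' quadratic weights, such that the game is strongly monotone and the firms have a nonzero steady-state influence. Consider markets in which several products share that network, intermediaries with monotone marginal costs may take part, and constraints do not depend on the state. The circle criterion gives a number $\omega_*$ below which all these markets converge. We prove that, if $\omega_*<1$, then for every rational $\omega_1\in(\omega_*,1)$ no algorithm distinguishes markets that converge exponentially at every gain from markets that fail to converge at every gain in $[\omega_1,1]$. This holds with cubic costs, linear constraints, and a number of products that depends only on the network. Reading the market's data therefore cannot improve the worst-case guarantee of a rule that ignores it.

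We also show that every enumerable union of open rational intervals above $\omega_1$ is, within $[0,1]$, the exact instability set of such a market. The lightest touch can thus be an uncomputable number, and no sound, enumerable family of stability certificates is complete.

## I. Introduction

In many socio-technical systems, a few strategic providers act on a population and then adapt to the state they have produced. Fabiani and Simonetto [1] model this *co-evolution* as a linear time-invariant (LTI) system in feedback with a generalized Nash equilibrium problem. Their *light-touch* principle asks a regulator to attenuate the providers' actions as little as possible while ensuring convergence.

The design in [1] searches for the largest gain accepted by a matrix inequality. That test is only sufficient, so the intervention may be heavier than necessary. How much of the excess could a better method remove? We answer this question exactly, in the worst case over the multi-product markets supported by a given network.

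### A. Motivating example: one follower and two firms

Take one follower who retains $98\%$ of her consumption from one period to the next, one influencer, and two firms per product with sales weights $1/2$ and $7/2$. Allow several products, and allow the firms to sign linear contracts with intermediaries. Every such market converges when $\omega<0.2$ (§V).

This is a heavy intervention, and many markets need none. A regulator who knows all costs and contracts might hope to do much better. Our results show that any algorithm that always returns a stabilizing gain must return less than $0.201$ on some market that converges exponentially with no regulation at all.

### B. Related work and summary of contribution

Stability of LTI systems controlled by games has been studied since [1] mainly through sufficient conditions. Hall et al. [2] obtain a linear matrix inequality (LMI) from dissipativity and monotonicity, and [3] extends it to misspecified games. Unconstrained one-step games on opinion networks are analyzed in [4], and stabilizing filters are designed in [5]. Our positive result is a circle criterion of the kind used in [2], and we claim no novelty for it. Kharitenko and Scherer [6] showed that a multiplier test becomes exact when the plant is replicated. Our products play the role of their replicas.

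Exactness of a robust test only says that *some* nonlinearity is destabilizing. It leaves open whether a given nonlinearity can be analyzed. Stability is undecidable for piecewise affine and saturated systems [7], [8], neural network controllers [9], linear model predictive control [10], and polynomial vector fields [11], [12]. Those reductions choose the dynamics to suit the computation. Here the plant is prescribed, the game has no memory of its own, and the feedback may violate the circle criterion only by an arbitrarily small amount. The outcome resembles the computational transition at the uniqueness threshold in statistical physics [13]. We know of no earlier result of this form for feedback systems.

Under Standing Assumption II.1, and for the markets of §II-A, our contributions are as follows:

- On every network with $\omega_*<1$, we show that no algorithm separates markets that need no regulation from markets that need almost the worst-case regulation (Theorem III.2).
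- We realize any enumerable union of open rational intervals above a level $\omega_1>\omega_*$ as the set of destabilizing gains (Theorem III.3).
- We deduce that the best approximation factor for light-touch design is exactly $\omega_*$, that no enumerable family of certificates is complete, and that the optimum can be uncomputable (§IV).

Several ingredients are borrowed. Hooper's theorem [14] and the encoding of machines are used as in [7], [8]. The two-phase clock is due to Branicky [15] and the history register to Bennett [16]. Penalizing invalid states also appears in [11], [12]. The new step is to run and verify a computation through an arbitrary given plant (Proposition III.4). All proofs are in the Appendix.

### Notation

We write $\operatorname{He}M=(M+M^*)/2$, $\langle u,v\rangle=\operatorname{Re}u^*v$ and $[t]_+=\max\{t,0\}$. The normal cone of $Z$ is $\mathrm N_Z$. A transfer function $G(\lambda)=\sum_{l\ge0}G_l\lambda^{-l}$ acts by $(Gu)_k=\sum_lG_lu_{k-l}$, and is *stable* if $G_l$ decays exponentially. The unit delay is $q=\lambda^{-1}$. Algorithms work with real algebraic numbers, and *enumerable* means recursively enumerable.

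## II. Problem description and preliminaries

### A. Mathematical formulation

A *network* consists of $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and weights $Q_i,R_i\succ0$ for $i=1,\dots,N$. Define
$$
\bar B=\mathbf 1_N^\top\otimes B,\quad C=\operatorname{col}(B^\top Q_i),\quad R=\operatorname{diag}(R_i),\quad H(\lambda)=C(I-A/\lambda)^{-1}\bar B .
$$

A *market* on this network has $d$ products. Product $p$ has a state $x^p\in\mathbb R^n$ and $N$ firms with decisions $y^p=\operatorname{col}(y^p_i)$, $y_i^p\in\mathbb R^m$. There may also be finitely many *intermediaries*, whose scalar decisions $z_l$ do not enter the dynamics. For a gain $\omega\in[0,1]$, the costs are
$$
J_{p,i}=\tfrac12\|Ax^p+\omega\bar By^p-\bar x_i^p\|_{Q_i}^2+\tfrac12\|y_i^p\|_{R_i}^2+f_{p,i}(y,z),\qquad J_l=f_l(y,z).
$$
Decisions satisfy $(y,z)\in\Omega$, a nonempty compact convex set independent of $x$ and $\omega$. The functions $f$ are $C^1$. On a box containing $\Omega$, their pseudo-gradient $\Phi$ satisfies
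$$
\langle\Phi(y,z)-\Phi(y',z'),(y-y',z-z')\rangle\ge\mu\|z-z'\|^2
$$
for some $\mu>0$.

This is the scalar regulation model of [1] with plant $(I_d\otimes A,I_d\otimes B)$, zero gain blocks for the intermediaries, and no state constraints.

**Standing Assumption II.1.** The following hold:

(i) $A$ is Schur, and the network has real algebraic entries;

(ii) $R+\operatorname{He}(C\bar B)\succ0$;

(iii) $\operatorname{He}H(1)\ne0$. □

Condition (iii) says that sustained spending has some effect on the firms' marginal returns. Condition (ii) makes every game strongly monotone for $\omega\in[0,1]$. Its variational equilibrium $(y(x),z(x))$ is then unique and Lipschitz in $x$, and the co-evolution is
$$
x^p_{k+1}=Ax^p_k+\omega\bar B\,y^p(x_k),\qquad p=1,\dots,d.\tag{1}
$$
Fixed points of (1) correspond to co-evolutionary equilibria in the sense of [1].

**Definition II.2.** A gain is *stabilizing* if (1) has a globally asymptotically stable fixed point. It is *exponentially stabilizing* if that point is globally exponentially stable. The *lightest touch* $\omega^\circ$ of a market is the supremum of its stabilizing gains. □

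Our negative results use only *cubic markets*. In these, $f_{p,i}=0$, $\bar x_i^p=0$, each $f_l$ is a polynomial in $z$ of degree at most three, and
$$
\Omega=\{(y,z):z\in Z,\ y=Vz\}
$$
for a box $Z$ and a matrix $V$. All data are algebraic, so a cubic market is a finite input to an algorithm.

### B. Technical preliminaries

The first lemma collects consequences of passivity.

**Lemma II.3.** Let $G$ be square and stable, with $\operatorname{He}G\succeq0$ on the unit circle. Put $\ell_k=-\langle u_k,(Gu)_k\rangle$.

(i) Let $u$ be bounded on $\mathbb Z$ with all $\ell_k\ge0$. Then $\sum_k\ell_k<\infty$. If $u_k\to0$ as $k\to-\infty$, then $\ell\equiv0$. If $\ell_k\ge\delta\|u_k\|^4$ for some $\delta>0$ and all $k$, then $u\equiv0$.

(ii) Given $\delta>0$ and $\varrho_0\in(0,1)$, there are $c>0$ and $\varrho\in(0,1)$ with the following property. If $u_k=0$ for $k<0$, and $\ell_k\ge\delta\|u_k\|^2-b\varrho_0^k\|u_k\|$ for $k\ge0$, then $\|u_k\|\le cb\varrho^k$. □

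The second lemma lets intermediaries evaluate formulas. A *circuit* is a finite sequence of gates. Each gate is an algebraic constant, or a sum, product or positive part of inputs and earlier gates. The *size* of a circuit is its number of gates plus the largest modulus of its constants. Complex values are represented by real and imaginary parts.

Call $(Z,\Phi)$ *admissible* if $Z$ is a compact box and $\Phi$ is a polynomial map of degree at most two with $\operatorname{He}\nabla\Phi\succ0$ on $Z$, all data being algebraic. Such a $\Phi$ is the pseudo-gradient of the cubic costs $f_l=\int_0^{z_l}\Phi_l\,dz_l$.

**Lemma II.4.** From an admissible $(Z,\Phi)$ and a bound $\Lambda$, one can compute $\varepsilon_0>0$ with the following property. For every circuit $\Psi$ of size at most $\Lambda$ and every algebraic $\varepsilon\in(0,\varepsilon_0]$, one can compute an admissible $(Z\times Z',\Phi')$ such that, for every $b$,
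$$
0\in(b,0)+\Phi'(z,\eta)+\mathrm N_{Z\times Z'}(z,\eta)
$$
holds if and only if $\eta$ lists the gate values of $\Psi$ at $z$ and $0\in b+\Phi(z)+\varepsilon\Psi(z)+\mathrm N_Z(z)$. □

## III. Closed-loop analysis on both sides of the threshold

### A. Below the threshold

Define
$$
\omega_*=\sup\{\omega\ge0:\ R+\omega^2\operatorname{He}H(\lambda)\succ0\ \text{ for all }|\lambda|=1\}.\tag{2}
$$
This number is positive, possibly infinite, and depends only on the network.

**Proposition III.1.** Every $\omega\in[0,1]$ with $\omega<\omega_*$ is exponentially stabilizing for every market on the network. □

### B. Above the threshold

For the rest of §III and in §IV, fix a network with $\omega_*<1$ and a rational number $\omega_1\in(\omega_*,1)$. A Turing machine is *mortal* if it halts from every state and every infinite tape. Mortality is undecidable [14].

**Theorem III.2.** From a Turing machine one can compute a cubic market on the given network such that:

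(i) if the machine is mortal, every $\omega\in[0,1]$ is exponentially stabilizing;

(ii) otherwise, every $\omega<\omega_1$ is exponentially stabilizing, and for every $\omega\in[\omega_1,1]$ some trajectory of (1) does not converge.

The number of products is bounded by a constant that depends only on the network. □

For asymptotic stability, the set of stabilizing gains can be prescribed much more freely.

**Theorem III.3.** Let $U$ be the union of an enumerable, possibly empty, family of open intervals with rational endpoints at least $\omega_1$. From a program enumerating the family, one can compute a cubic market on the given network whose set of stabilizing gains is exactly $[0,1]\setminus U$. The number of products is again bounded in terms of the network alone. □

Both theorems rest on an emulation result.

**Proposition III.4.** Given integers $D$ and $\Lambda$, one can compute $\varepsilon_0\in(0,1]$ with the following property. Let $f$ be a circuit of size at most $\Lambda$, let $\varepsilon\in(0,\varepsilon_0]$ be algebraic, and suppose that
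$$
S(a,\xi)=\big(a,\ \xi+\varepsilon a f(a,\xi)\big)
$$
is injective on $[0,\infty)\times\mathbb R^D$. Let $e_0(\sigma,a,\xi)\ge0$ be a circuit of any size whose zero sets satisfy
$$
\mathcal V_\sigma:=\{(a,\xi):e_0(\sigma,a,\xi)=0\}\subseteq\{0\le a\le1,\ \|\xi\|\le\Lambda a\}.
$$
Assume that $S$ has no fixed point with $a>0$ in any $\mathcal V_\sigma$. Call $\sigma$ *persistent* if some forward orbit of $S$ with $a>0$ stays in $\mathcal V_\sigma$.

Then one can compute a cubic market, with $d$ depending only on the network and $D$, such that:

(i) every $\omega<\omega_1$ is exponentially stabilizing;

(ii) if $\omega\ge\omega_1$ and $\omega^2$ is not persistent, then $\omega$ is stabilizing, and exponentially so when $0\notin\mathcal V_{\omega^2}$;

(iii) if $\omega\ge\omega_1$ and $\omega^2$ is persistent, then some trajectory does not converge. □

### C. Discussion of the construction

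The products have four roles. A *probe* measures $\omega^2$, and the intermediaries rescale their marginal costs accordingly. A *supply* oscillates without loss at the worst frequency in (2). *Carriers* store the state of $S$ as a slow modulation of that oscillation. *Checkers* test the computation, and every failed test drains the supply.

The main difficulty is that the firms never observe the previous step of the computation. They see only its whole past, filtered through a plant that we do not choose. The proof shows that finitely many moment tests nevertheless force a true orbit of $S$.

**Remark III.5.** The hard markets are engineered and depend on exact coefficients. The results are worst-case statements and do not suggest that typical markets are hard. They do not cover single-product markets or purely quadratic costs. □

## IV. On the limits of controller design

### A. The best possible light touch

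A *design rule* is an algorithm that receives a cubic market on the given network, terminates, and returns a rational stabilizing gain. Its running time is unrestricted.

**Corollary IV.1.** Every design rule returns a gain below $\omega_1$ on some market for which all gains in $[0,1]$ are exponentially stabilizing. Consequently, $\omega_*$ is the supremum of the numbers $c$ for which some design rule always returns at least $c\,\omega^\circ$. This supremum is approached by rules that ignore the market. □

A better certificate can help on particular markets, but it cannot improve this guarantee.

### B. Certificates and the exact optimum

One might give up termination and search through an infinite hierarchy of LMIs, multipliers or sum-of-squares programs. Call a *certificate family* any enumerable set of pairs, each consisting of a cubic market and a rational gain that stabilizes it.

**Corollary IV.2.** The following hold:

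(i) For every certificate family there is a cubic market for which every gain in $[0,1]$ is stabilizing, but no gain above $\omega_1$ is certified.

(ii) There is a cubic market whose stabilizing gains form an interval $[0,\omega^\circ]$ with $\omega^\circ$ uncomputable. □

## V. Case study: Advertising through influencers

The influencer model of [1] has a symmetric Schur matrix $A$ and weights $Q_i=q_iI$, $R_i=r_iI$. For such networks our hypotheses can be checked directly. Let
$$
\mathsf h=\frac12\left[\Big(\sum_i\frac1{r_i}\Big)^{1/2}\Big(\sum_i\frac{q_i^2}{r_i}\Big)^{1/2}-\sum_i\frac{q_i}{r_i}\right].
$$
By the Cauchy–Schwarz inequality, $\mathsf h\ge0$, with equality exactly when all $q_i$ agree.

**Proposition V.1.** For these networks, with $B\neq0$, Standing Assumption II.1(iii) holds, and (ii) is equivalent to $\mathsf h\|B\|^2<1$. Moreover,
$$
\omega_*^{-2}=\mathsf h\,\max_{\pm}\|B^\top(I\mp A)^{-1}B\|.
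$$
□

The example of §I-A has $A=0.98$, $B=1$, $r_1=r_2=1$ and $(q_1,q_2)=(1/2,7/2)$. Thus $\mathsf h=1/2$ and $\omega_*=0.2$. As $A\to1$ we have $\omega_*\to0$, so no positive approximation factor is achievable uniformly over networks.

## VI. Conclusion

For multi-product markets with intermediaries, the circle criterion marks the exact limit of what an algorithm can guarantee in light-touch regulation. Below it, every market converges. Arbitrarily close above it, one cannot tell markets that need regulation from markets that need none. Whether the same transition occurs with quadratic costs, and where it lies for a single product, remain open.

## Appendix

Auxiliary symbols are local to each proof.

*Proof of Lemma II.3:* (i) Truncate $u$ to $[k_1,k_2]$. By Parseval's identity, the truncated signal $\tilde u$ satisfies $\sum_k\langle\tilde u_k,(G\tilde u)_k\rangle\ge0$. Bounding the contribution of the inputs before $k_1$ gives
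$$
\sum_{k=k_1}^{k_2}\ell_k\le\|u\|_\infty\,\sup_{k<k_1}\|u_k\|\,\sum_l l\,\|G_l\|.
$$
This proves the first two claims, and together they imply the third.

(ii) Choose $\varrho\in(\varrho_0,1)$ so that $G(\varrho\lambda)$ is stable and $\operatorname{He}G(\varrho\lambda)\succeq-\frac\delta2I$ on the unit circle. Put $\hat u_k=\varrho^{-k}u_k$. Multiplying the hypothesis by $\varrho^{-2k}$ and summing gives
$$
\frac\delta2\sum_{k=0}^K\|\hat u_k\|^2\le b\sum_{k=0}^K(\varrho_0/\varrho)^k\|\hat u_k\|
$$
for every $K$. The Cauchy–Schwarz inequality completes the proof. ■

*Proof of Lemma II.4:* Compute from $Z$ and $\Lambda$ a bound $M$ on all gate values. Give gate $i$ a variable $\eta_i\in[-M,M]$, or $\eta_i\in[0,M]$ for a positive part. Let $P_i(z,\eta_{<i})$ be the constant, sum or product computed by the gate, or the argument of the positive part. Set
$$
\Phi'_z=\Phi(z)+\varepsilon\eta_{\rm out},\qquad\Phi'_{\eta_i}=\tau^{2i}(\eta_i-P_i),
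$$
where $\eta_{\rm out}$ lists the output gates. The inclusion for $\eta_i$ says that $\eta_i$ is the projection of $P_i$ onto its interval. By induction, this is the gate value.

For $\varepsilon=0$, congruence by $\operatorname{diag}(I,\tau^{-1},\tau^{-2},\dots)$ turns $\nabla\Phi'$ into $\operatorname{diag}(\nabla\Phi,I)+O(\tau)$. Its Hermitian part is positive definite for small $\tau$, and stays so for small $\varepsilon$. All bounds are computable from $(Z,\Phi,\Lambda)$. ■

*Proof of Proposition III.1:* Let $\Delta$ denote the difference of two trajectories. Adding their variational inequalities and using monotonicity of $\Phi$ gives
$$
\sum_p\langle\Delta y_k^p,\ R\Delta y_k^p+\omega C\Delta x_{k+1}^p\rangle\le0 .
$$
Here $\omega C\Delta x^p_{k+1}=\omega CA^{k+1}\Delta x_0^p+\omega^2(H\Delta y^p)_k$, with $\Delta y$ extended by zero to negative times. Apply Lemma II.3(ii) to $I_d\otimes(R+\omega^2H-\delta I)$ for a small $\delta>0$. Then $\Delta y_k$, and hence $\Delta x_k$, is bounded by a constant times $\varrho^k\|\Delta x_0\|$ for some $\varrho<1$. A power of the closed-loop map is therefore a contraction, and the claim follows. ■

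*Proof of Proposition III.4:* A *complete trajectory* means a bounded solution of (1) indexed by $\mathbb Z$. It satisfies $x^p_{k+1}=\omega\sum_{l\ge0}A^l\bar By^p_{k-l}$.

**Step 1: scalar transfer functions.** By (2), there are $\lambda_0$ and $v\in\mathbb C^{Nm}$ with
$$
|\lambda_0|=1,\qquad v^*Rv=1,\qquad\operatorname{Re}v^*H(\lambda_0)v=-\omega_*^{-2}.
$$
They can be taken algebraic, since they solve a semialgebraic optimization problem with algebraic data. Put
$$
g=v^*Hv,\qquad\gamma=-g(\lambda_0),\qquad G=g+\gamma .
$$
Then $\operatorname{Re}\gamma=\omega_*^{-2}$ and $G(\lambda_0)=0$. Also $\operatorname{Re}G\ge0$ on the unit circle, hence on $|\lambda|\ge1$. Standing Assumption II.1(ii) gives $\operatorname{Re}G(\infty)>\omega_*^{-2}-1>0$, so $G$ is not constant.

Choose $\kappa\in\{1,2\}$ with $G(0)\ne-\kappa$, and let $F=1/(G+\kappa)$. This rational function is stable and nonconstant, and has no pole at $0$. It therefore has a nonzero pole, so *infinitely many coefficients $F_l$ are nonzero*.

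Let $r$ be a common multiple of the orders of all roots of unity that are ratios of two unit-circle zeros of $G$. Write
$$
F=\beta(q)/\alpha(q),
$$
where $\alpha(0)=1$, $\alpha$ has no zeros in $|q|\le1$, and $\alpha$ is a polynomial in $q^r$. To obtain the last property, start from a reduced denominator $\alpha^\circ$ and multiply numerator and denominator by $\alpha^\circ(\iota q)$ for all $\iota\ne1$ with $\iota^r=1$. Let $L\ge1$ bound both degrees.

Finally, write $G(\lambda_0\lambda)=\hat\beta(q)/\hat\alpha(q)$ in lowest terms with $\hat\alpha(1)=1$. Then $\hat\beta(1)=0$. If $S^l(a,\xi)=(a,\xi^{(l)})$, telescoping gives
$$
\sum_l\hat\alpha_l\xi^{(l)}=\xi+\varepsilon a\,\Pi_\alpha(a,\xi),\qquad\sum_l\hat\beta_l\xi^{(l)}=\varepsilon a\,\Pi_\beta(a,\xi).\tag{3}
$$
The circuits $\Pi_\alpha,\Pi_\beta$ have sizes bounded in terms of $D$ and $\Lambda$, uniformly in $\varepsilon\le1$. We can thus fix an integer $\Lambda'$, independent of $f$ and $\varepsilon$, that exceeds $\Lambda+\|\Pi_\alpha\|$ on $\{0\le a\le1,\ \|\xi\|\le\Lambda a\}$.

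**Step 2: the market.** A *cell* is a complex variable $u$, chosen by two intermediaries and tied to two products by the contract $y^p+\mathrm iy^{p'}=vu$. After eliminating $y$ from the variational inequality, the firms contribute
$$
u_k+\omega v^*C\big(x^p_{k+1}+\mathrm ix^{p'}_{k+1}\big)
$$
to the component of $u$. On a complete trajectory this equals $u_k+\omega^2(gu)_k$.

By Standing Assumption II.1(iii), there is a real algebraic $v_0$ with $v_0^\top Rv_0=1$ such that $g_0=v_0^\top Hv_0$ satisfies $h:=g_0(1)\ne0$. Fix an integer $\kappa_0>1+2\|g_0\|_\infty$. The probe is a product with contract $y^p=\Theta v_0\zeta$, where $\Theta$ is a large constant. Its firms contribute $\Theta^2(\zeta+\omega^2g_0\zeta)$ on a complete trajectory.

A *test function* $\chi$ is $a$ times a monomial in $(a,\xi)$ of degree at most $(L+1)^2$. For any function $\chi$, put
$$
\phi_\chi=\sum_l\alpha_l\,\chi\circ S^l,\qquad\psi_\chi=\sum_l\beta_l\,\chi\circ S^l .
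$$

The intermediaries choose the following variables:

- $\zeta\in[\frac12,2]$ and $\sigma\in[\omega_1^2,1]$;
- a supply cell $s\in[-2,2]^2$;
- $D$ carrier cells $t\in[-\Lambda',\Lambda']^{2D}$;
- a checker cell $w_\chi\in[-1,1]^2$ for each test function;
- a vector $\xi\in[-\Lambda',\Lambda']^D$.

The number of products thus depends only on the network and $D$. With $a=|s|^2$, define the error
$$
e=\sum_{l=0}^Le_0\big(\sigma,S^l(a,\xi)\big)+\sum_\chi|w_\chi-\varepsilon'\psi_\chi|^2+\big[\|t\|^2-\Lambda'^2a\big]_+ .
$$
We want the marginal costs
$$
\begin{aligned}
\Phi_\zeta&=\Theta^2\big((\kappa_0-1)\zeta-\kappa_0\big),\\
\Phi_\sigma&=\Theta\big(\sigma\zeta-\kappa_0(1-\zeta)/h\big),\\
\Phi_s&=(\sigma\gamma-1)s+\varepsilon'\sigma e\,s,\\
\Phi_t&=(\sigma\gamma-1)t+\varepsilon'\sigma e\,t-\varepsilon\sigma s\,\Pi_\beta,\\
\Phi_{w_\chi}&=(\sigma\gamma-1)w_\chi+\sigma\kappa w_\chi-\varepsilon'\sigma\phi_\chi,\\
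\Phi_\xi&=\Theta^{-1}\big(\xi-\operatorname{Re}(\bar st)+\varepsilon a\operatorname{Re}\Pi_\alpha\big).
\end{aligned}\tag{4}
$$

For $\varepsilon=\varepsilon'=0$ this map is quadratic. Its Jacobian is block lower triangular in the order $\zeta$, $\sigma$, cells, $\xi$, with row weights $\Theta^2,\Theta,1,\Theta^{-1}$. The diagonal blocks have positive definite Hermitian parts. For the cells this holds because
$$
\sigma\operatorname{Re}\gamma-1\ge\omega_1^2/\omega_*^2-1>0 .
$$
Congruence by the inverse square roots of the weights makes the off-diagonal blocks $O(\Theta^{-1/2})$. The map is therefore admissible for a large integer $\Theta$.

Apply Lemma II.4 to add the terms with prefactor $\varepsilon$. This determines $\varepsilon_0$ from $D$ and $\Lambda$. Apply it again to add the terms with prefactor $\varepsilon'$, whose size is bounded uniformly in $\varepsilon'\le1$. Take $\varepsilon'$ also so small that $\varepsilon'|\phi_\chi|\sum_l|F_l|<1$ on the box. We obtain a cubic market whose equilibrium conditions, after eliminating the gate variables, are those given by (4).

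**Step 3: the probe.** Below, $\mathrm N$ denotes the normal cone of the relevant box. On a complete trajectory,
$$
0\in\omega^2g_0\zeta+\kappa_0(\zeta-1)+\mathrm N .
$$
The constant $\zeta_*=\kappa_0/(\kappa_0+\omega^2h)$ is an interior solution. Apply Lemma II.3(i) to $\zeta-\zeta_*$ and $\omega^2g_0+\kappa_0/2$. It gives $\zeta\equiv\zeta_*$. Then $\Phi_\sigma=\Theta\zeta_*(\sigma-\omega^2)$, so
$$
\sigma\equiv\max\{\omega^2,\omega_1^2\}.
$$

For each cell $u$, the firms' contribution and the term $(\sigma\gamma-1)u$ add up to
$$
\omega^2Gu+(\sigma-\omega^2)\gamma u.\tag{5}
$$
For $\omega\ge\omega_1$ the cell equations therefore become
$$
0\in Gs+\varepsilon'es+\mathrm N,\qquad
0\in Gt+\varepsilon'et-\varepsilon s\Pi_\beta+\mathrm N,\qquad
0\in(G+\kappa)w_\chi-\varepsilon'\phi_\chi+\mathrm N.\tag{6}
$$
The sequence $\varepsilon'F\phi_\chi$ is an interior solution of the last inclusion. Lemma II.3(i), applied to the difference, gives
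$$
w_\chi=\varepsilon'F\phi_\chi.\tag{7}
$$

**Step 4: a lossless supply forces an orbit.** Let $\omega\ge\omega_1$. Call a complete trajectory *lossless* if $\langle s_k,(Gs)_k\rangle=0$ for all $k$. We claim that a lossless trajectory with $s\not\equiv0$ makes $\omega^2$ persistent.

The origin is interior to the box of $s$, so $\langle s,\nu\rangle>0$ for every nonzero normal vector $\nu$ at $s$. Hence (6) gives $e_ks_k=0$ and $Gs=0$. Being bounded, $s_k$ is a linear combination of the sequences $\lambda^k$, where $\lambda$ ranges over the unit-circle zeros of $G$.

We use the Skolem–Mahler–Lech theorem [18]: a nontrivial sum $\sum_jc_j\mu_j^l$, with $\mu_j\ne0$ and no ratio $\mu_i/\mu_j$ ($i\ne j$) a root of unity, vanishes for only finitely many $l\ge0$. Take $k_1$ with $s_{k_1}\ne0$. By the choice of $r$, the theorem applies to $l\mapsto s_{k_1-rl}$ after equal exponentials are merged. Hence there is $k_0$ such that $s_k\ne0$, and so $e_k=0$, on
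$$
E=\{k_0,\ k_0-r,\ k_0-2r,\dots\}.
$$

Write $X_k=(a_k,\xi_k)$. On $E$ we have $w_{\chi,k}=\varepsilon'\psi_\chi(X_k)$. By (7), $\alpha(q)w_\chi=\varepsilon'\beta(q)\phi_\chi$. Since $\alpha(q)$ involves only lags divisible by $r$,
$$
\sum_i\beta_i\,\phi_\chi(X_{k-i})=\sum_i\alpha_i\,\psi_\chi(X_{k-i}),\qquad k\in E.\tag{8}
$$

For fixed $k$, (8) is a linear relation among the values of $\chi$ at the points $S^lX_{k-i}$, $0\le i,l\le L$. There are at most $(L+1)^2$ of them. Each one with $a>0$ can be isolated by a combination of test functions: take $a$ times a product of affine functions vanishing at the other points but not at this one. Its total coefficient in (8) is therefore zero. It follows that (8) holds for *every* function $\chi$ that vanishes on $\{a=0\}$.

Let $\varphi$ be the indicator of a point with $a>0$. Expand $1/\alpha=\sum_j\check\alpha_jq^j$ and take $\chi=\sum_j\check\alpha_j\,\varphi\circ S^j$. Then $\phi_\chi=\varphi$ and $\psi_\chi=\sum_lF_l\,\varphi\circ S^l$. Apply $1/\alpha(q)$, which also involves only lags divisible by $r$, to (8) at $k_0$:
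$$
\sum_{l\ge0}F_l\,\varphi(X_{k_0-l})=\sum_{l\ge0}F_l\,\varphi(S^lX_{k_0}).\tag{9}
$$

Call an index $l\ge0$ *seen* if $S^lX_{k_0}=X_k$ for some $k$. In that case $a_k>0$, so $e_k=0$, and $S^{l+i}X_{k_0}\in\mathcal V_{\omega^2}$ for $0\le i\le L$. The index $0$ is seen. It therefore suffices to find a seen index among any $L$ consecutive ones.

As $S$ is injective, the orbit of $X_{k_0}$ either has a least period $T$ or consists of distinct points, in which case we set $T=\infty$. Put $M_l=\sum_{j\ge0}F_{l+jT}$, or $M_l=F_l$ if $T=\infty$. For $0\le l<T$, take $\varphi$ to be the indicator of $S^lX_{k_0}$. The right side of (9) is then $M_l$, so $M_l\ne0$ implies that $l$ is seen.

For $l>L$ we have $\sum_i\alpha_iF_{l-i}=0$, hence $\sum_i\alpha_iM_{l-i}=0$. If $M$ vanished at $L$ consecutive positive indices, it would vanish from there on. So would $F_l$, which equals $M_l-M_{l+T}$ or $M_l$. This contradicts Step 1.

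Any window of $L$ consecutive indices either contains $0$ or a multiple of $T$, or reduces modulo $T$ to a window inside $[1,T)$. In each case it contains a seen index. The claim follows.

**Step 5: proof of (i) and (ii).** Take any complete trajectory. If $\omega<\omega_1$, the second term of (5) is strictly dissipative, and Lemma II.3(i) gives $s\equiv0$.

Suppose instead that $\omega\ge\omega_1$ and $\omega^2$ is not persistent. By Step 4, every lossless trajectory has $s\equiv0$. By (6) and Lemma II.3(i), the losses $-\langle s_k,(Gs)_k\rangle$ are nonnegative and summable. Every pointwise limit of the trajectories $(x_{k+k_j})_k$, with $k_j\to-\infty$, is therefore lossless. By compactness, $s_k\to0$ as $k\to-\infty$. Lemma II.3(i) now shows that the trajectory itself is lossless, so again $s\equiv0$.

In both cases the forcing terms of $t$ and $w_\chi$ vanish, and $e\ge\|t\|^2$. Lemma II.3(i) gives $t\equiv0$ and $w_\chi\equiv0$. The only possible complete trajectory is thus the constant state $x_*$ determined by $\zeta_*$.

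Since $y$ is bounded and $A$ is Schur, every sufficiently large closed ball in a suitable norm is forward invariant. Its successive images decrease to a nonempty compact set whose points lie on complete trajectories. That set is $\{x_*\}$. Convergence is therefore uniform on bounded sets, and continuity gives global asymptotic stability.

Now suppose that $\omega<\omega_1$ or $0\notin\mathcal V_{\omega^2}$. The damping coefficient $(\sigma-\omega^2)\operatorname{Re}\gamma+\varepsilon'\sigma e$ of $s$ and $t$ is then positive at $x_*$, as is that of each $w_\chi$. These coefficients stay bounded away from zero along trajectories that start near $x_*$.

On such a forward trajectory, the probe equation and (5) hold for the deviations from equilibrium, up to terms $O(\varrho_0^k\|x_0-x_*\|)$ with $\varrho_0<1$. Apply Lemma II.3(ii) first to $\zeta-\zeta_*$ and $s$. Then apply it to $t$ and $w_\chi$, whose forcing terms are $O(|s_k|)$. This proves local exponential stability. The distance to $x_*$ contracts geometrically outside a large ball, and convergence is uniform inside it, so the exponential stability is global.

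**Step 6: proof of (iii).** The limit set of a persistent orbit is a compact subset of $\mathcal V_{\omega^2}$ that $S$ maps onto itself. It contains a sequence $X_k=(a,\xi_k)$, $k\in\mathbb Z$, with $a>0$ and $SX_k=X_{k-1}$. Set $\zeta=\zeta_*$, $\sigma=\omega^2$, and
$$
s_k=\sqrt a\,\lambda_0^k,\qquad t_k=\frac{\lambda_0^k}{\sqrt a}\sum_l\hat\alpha_l\xi_{k-l},\qquad w_{\chi,k}=\varepsilon'\psi_\chi(X_k).
$$
Then $Gs=0$ and $w_\chi=\varepsilon'F\phi_\chi$. By (3),
$$
Gt=\varepsilon s\Pi_\beta,\qquad\bar st=\xi+\varepsilon a\Pi_\alpha,\qquad\|t\|\le\Lambda'\sqrt a .
$$
All variables lie in their boxes, $e\equiv0$, $\Phi_\xi=0$, and (6) holds with zero normal vectors. These sequences therefore define a complete trajectory.

The equilibrium decision $\xi_k$ is a continuous function of $x_k$. If $x_k$ converged, $S$ would have a fixed point with $a>0$ in $\mathcal V_{\omega^2}$, which is excluded. ■

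*Proof of Theorem III.2:* Let the machine have alphabet $\{0,\dots,b-1\}$. Encode its states by distinct rationals in $[0,1]$, and each half-tape $c_1c_2\cdots$ by $\sum_i2c_i(2b)^{-i}$. The top symbol $c$ corresponds to the interval $[\frac{2c}{2b},\frac{2c+1}{2b}]$. Pushing and popping a given symbol are invertible affine maps.

Number the nonhalting combinations of a state and two top symbols by $j=0,\dots,J-1$. Each gives a box $\mathcal D_j\subset[0,1]^4$, with the fourth coordinate $\eta$ free. On $\mathcal D_j$, let $\mathsf T$ perform the transition and send $\eta$ to $(\eta+2j)/(2J)$. The boxes are pairwise disjoint, and so are their images. Hence $\mathsf T$ is injective on $\mathcal D=\bigcup_j\mathcal D_j$.

The map $\mathsf T$ has an infinite orbit in $\mathcal D$ exactly when the machine is not mortal. An infinite run clearly gives such an orbit. Conversely, given an orbit, read from each initial stack as many symbols as can be legally popped, and complete the tape arbitrarily. The machine then follows the orbit forever.

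Using piecewise affine cutoffs, extend $\mathsf T$ and $\mathsf T^{-1}$ to circuits, and let $\Delta$ be their difference. Take $\xi=(u,u',c)\in\mathbb R^4\times\mathbb R^4\times\mathbb C$, $\varepsilon=\tan(\pi/2T)$ for an integer $T\ge2$, and
$$
f=\Big([\operatorname{Im}c]_+\,\Delta(u'),\ \ [-\operatorname{Im}c]_+\,\Delta(u),\ \ \frac{2\mathrm i\,c}{1-\mathrm i\varepsilon}\Big).
$$
The size of $f$ is bounded by some $\Lambda\ge3$ independent of $T$, so we can choose $T$ with $\varepsilon\le\varepsilon_0$. The map $S$ multiplies $c$ by $1+a(e^{\mathrm i\pi/T}-1)\ne0$. Given $c$, it changes at most one of $u,u'$, by a function of the other. Hence $S$ is injective.

Let $\mathcal V$, independent of $\sigma$, be defined by $a=1$, $\|\xi\|\le3$, $c^{2T}=1$, and
$$
c=1\ \Longrightarrow\ u,u'\in\mathcal D\ \text{ and }\ u'=\mathsf Tu .
$$
It is the zero set of a nonnegative circuit, since $c$ takes finitely many values and finite unions and intersections correspond to products and sums. It contains neither the origin nor a fixed point of $S$.

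Note that $\varepsilon\sum_{k=0}^{T-1}\sin(k\pi/T)=1$. Starting in $\mathcal V$ with $c=1$, the first $T$ steps move $u$ along a segment to $u+\Delta(u')=\mathsf Tu'$. If that point lies in $\mathcal D$, the next $T$ steps move $u'$ along a segment to $\mathsf T^2u'$. Otherwise the orbit is outside $\mathcal V$ when $c$ returns to $1$. The segments just described lie in $[0,1]^4$, so $\|\xi\|\le3$ along them.

Thus $S$ has a forward orbit in $\mathcal V$ exactly when $\mathsf T$ has an infinite orbit in $\mathcal D$. Proposition III.4 with $D=10$ concludes the proof. ■

*Proof of Theorem III.3:* Let $W$ be the set of integer triples $(m_2,m_3,m_4)$ such that $m_4>0$, $l^2m_4\le m_2$ and $m_3\le l'^2m_4$ for some enumerated interval $(l,l')$. This set is enumerable.

By the Davis–Putnam–Robinson–Matiyasevich theorem in its universal form [17], one can compute a nonconstant $P\in\mathbb Z[m_2,\dots,m_\nu]$, with $\nu$ an absolute constant, whose integer zeros project onto $W$. Let $\|P\|_1$ be the sum of the moduli of its coefficients, and put $K=15\|P\|_1\deg P$.

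Take $\xi=(b_j,u_j,u_j')_{j=0}^\nu$ and $\tau_j=\varepsilon ab_j$. Let $S$ fix $b_j$ and act by
$$
(u_j,u_j')\mapsto\big(u_j+\tau_ju_j',\ \ u_j'-\tau_j(u_j+\tau_ju_j')\big).
$$
This map is injective and has the required form, with size bounded for $\varepsilon\le1$. Write
$$
\tau=\varepsilon a^2,\qquad\delta=\frac1{\tau_1}-\frac1{\tau_0},\qquad\tilde m_j=\frac1\delta\Big(\frac1{\tau_j}-\frac1{\tau_0}\Big),\qquad Y=1+\sum_{j\ge2}\tilde m_j^2 .
$$
Define $\mathcal V_\sigma$ by $0\le a\le1$ together with
$$
\tfrac a2\le b_j\le2a,\qquad\tfrac{a^2}2\le u_j^2+u_j'^2\le2a^2,\qquad u_j(u_j+\tau_ju_j')\ge0,\tag{10}
$$
$$
\tfrac14\le\delta\le\tfrac12,\qquad K\tau Y^{\deg P}\le1,\qquad|P(\tilde m)|\le\tfrac12,\qquad\tilde m_2+1\le\sigma\tilde m_4\le\tilde m_3-1.\tag{11}
$$
Clear the denominators of each inequality in (11) with even powers. This does not change the system for $a>0$, and it makes $\mathcal V_\sigma$ the zero set of a nonnegative circuit. By (10), $\|\xi\|^2\le6(\nu+1)a^2$, and there is no fixed point with $a>0$. Proposition III.4 therefore applies for a small rational $\varepsilon$. It remains to show that $\omega^2$ is persistent exactly when $\omega\in U$.

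Suppose that an orbit with $a>0$ stays in $\mathcal V_{\omega^2}$. Then $\tau\le1/15$ and $\tau/2\le\tau_j\le2\tau$. Write $\tau_j=2\sin(\theta_j/2)$ with $0<\theta_j<\pi$. Along the orbit, $u_j$ is a nonzero solution of
$$
u^{(k+1)}+u^{(k-1)}=2\cos\theta_j\,u^{(k)},
$$
hence a nonzero multiple of $\sin(\vartheta_j+k\theta_j)$. By (10), consecutive values never have strictly opposite signs. The phase must therefore land on every multiple of $\pi$ that it passes, so $\theta_j=\pi/n_j$ for an integer $n_j$.

The inequalities $\sin x\le x\le\tan x$ give
$$
1/\tau_j=n_j/\pi+r_j,\qquad0\le r_j\le\tau_j/4\le\tau/2 .
$$
Then $n_1-n_0=\pi(\delta-r_1+r_0)$ lies in $(0,2)$, so it equals $1$. For $m_j=n_j-n_0$ it follows that
$$
|m_j-\tilde m_j|=\pi\,\big|(r_1-r_0)\tilde m_j-(r_j-r_0)\big|\le4\tau Y<\tfrac12 .
$$
Both $m$ and $\tilde m$ have entries of modulus at most $Y$, so
$$
|P(m)-P(\tilde m)|\le4\|P\|_1(\deg P)\,\tau Y^{\deg P}\le\tfrac4{15}.
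$$
The integer $P(m)$ is thus zero. The last condition in (11) gives $m_2<\omega^2m_4<m_3$, so $\omega\in U$.

Conversely, let $\omega\in U$. Taking $m_4$ large, choose a zero $m$ of $P$ with $m_2+2\le\omega^2m_4\le m_3-2$. Put $m_0=0$, $m_1=1$, and
$$
n_j=n_0+m_j,\qquad\tau_j=2\sin\frac\pi{2n_j},\qquad a=\sqrt{\tau_0/\varepsilon},\qquad b_j=\frac{\tau_j}{\varepsilon a}.
$$
Then $u_j=a\sin(k\pi/n_j)$ and $u_j'=a\cos((k+\frac12)\pi/n_j)$ define an orbit of $S$ that satisfies the sign condition in (10). As $n_0\to\infty$, we have $a\to0$, $b_j/a\to1$, $\delta\to1/\pi$ and $\tilde m\to m$. Also $(u_j^2+u_j'^2)/a^2\to1$ uniformly in $k$. For large $n_0$ the orbit stays in $\mathcal V_{\omega^2}$. ■

*Proof of Corollary IV.1:* Run the rule on the markets of Theorem III.2. In case (ii) it must return less than $\omega_1$. If it returned at least $\omega_1$ on every market in case (i), it would decide mortality. This proves the first claim, and $\omega_1$ can be arbitrarily close to $\omega_*$. Conversely, by Proposition III.1, any fixed rational $\omega<\omega_*$ defines a design rule, and $\omega\ge\omega\,\omega^\circ$. ■

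*Proof of Corollary IV.2:* (i) Given a program, enumerate the interval $(\omega_1,2)$ if it halts and nothing otherwise, and apply Theorem III.3. A certified gain above $\omega_1$ proves that the program does not halt. If every nonhalting program yielded such a certificate, nonhalting would be enumerable, which is false.

(ii) Take a computable decreasing sequence of rationals $l_j\in(\omega_1,1)$ with uncomputable limit. For example, subtract from a constant a small multiple of $\sum4^{-i}$, summed over the programs $i\le j$ that halt within $j$ steps. Apply Theorem III.3 to the intervals $(l_j,2)$. ■

*Proof of Proposition V.1:* Let $M=\operatorname{col}(q_i/\sqrt{r_i})\operatorname{col}(1/\sqrt{r_i})^\top$, $s=\operatorname{tr}M$ and $t=\|M\|$. Then $\mathsf h=(t-s)/2$ and
$$
R^{-1/2}H(\lambda)R^{-1/2}=M\otimes B^\top(I-A/\lambda)^{-1}B .
$$
For $\operatorname{Re}g>0$, put $\rho=|g|^2/(\operatorname{Re}g)^2\ge1$. Since $M$ has rank one, the only eigenvalue of $\operatorname{He}(gM)$ that can be negative is
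$$
\tfrac12\operatorname{Re}g\,\Big(s-\sqrt{s^2+(t^2-s^2)\rho}\Big)\ \ge\ -\mathsf h\rho\operatorname{Re}g=-\frac{\mathsf h}{\operatorname{Re}(1/g)},
$$
with equality for real $g$. Diagonalizing $A$ gives
$$
\operatorname{He}\big(R^{-1/2}H(e^{\mathrm i\theta})R^{-1/2}\big)\succeq-\mathsf h\,I\otimes B^\top(I-A\cos\theta)^{-1}B .
$$
The norm of the last factor is convex in $\cos\theta$, so it is largest at $\lambda=\pm1$, where the resulting eigenvalue bound is attained. This gives the formula for $\omega_*$. Taking $g=1$ gives the claim about (ii). The diagonal blocks $q_iB^\top(I-A)^{-1}B$ of $\operatorname{He}H(1)$ are nonzero, which gives (iii). ■
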